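# The Sample Complexity of Graph Classification with Message Passing Neural Networks on Random Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Message passing neural networks (MPNNs) are often trained on few graphs. One proposed explanation for their success is that every node of every training graph acts as a sample. We determine how far this is true when the graphs are drawn from $\Gamma$ unknown random graph models on spaces of dimension $D$. Suppose that some Lipschitz MPNN, of any width, separates the classes with margin $\gamma$. Up to logarithmic factors, the task can then be learned, robustly to small deformations of the models, from $\Gamma$ labels, $\Gamma\gamma^{-D}$ nodes in total, and average degree $\gamma^{-2}$. In the worst case, no learner can do with less of any of the three. The upper bound comes from a convergence theorem in which unlabeled, unaligned and possibly sparse graphs are denoised jointly. By contrast, empirical risk minimization can fail even with exponentially many graphs, which refutes earlier width-independent generalization bounds for this model.

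## 1 Introduction

Datasets of shapes, proteins or social networks often contain few graphs but many nodes. The standard models for such data are MPNNs, which update the feature of each node by aggregating messages from its neighbors. The same functions are applied at every node, so one may hope that the effective sample size is the number of nodes in the dataset.

Maskey, Levie, Lee and Kutyniok [MLLK22] gave this hope a precise setting. Each class is described by template random graph models on metric spaces of dimension $D$, and the training set consists of $m$ sampled graphs $G_i$ with $N$ nodes and labels $y_i$. For a loss $\mathcal L$, they compared

$$R_{\rm emp}(\Theta)=\frac1m\sum_{i=1}^m\mathcal L(\Theta(G_i),y_i)\qquad\text{and}\qquad R_{\rm exp}(\Theta)=\mathbb E\,\mathcal L(\Theta(G),y)$$

uniformly over Lipschitz MPNNs $\Theta$. They asked for a better dependence on $N$, and for a theory that covers sparse graphs and deformed templates.

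We answer the question behind these requests: how much data does the best possible learner need? The empirical loss turns out to be the wrong object, because a wide network can memorize each training graph (Section 4). To count as samples of one distribution, nodes of different graphs must first be matched with each other. Their latent positions are hidden, and each node sees only its own neighbors. We show that this matching costs only logarithmic factors, down to a noise level set by the degree.

### 1.1 Scope of the Model

We keep the assumption of [MLLK22] that the template determines the label. A class may contain many templates, and the learner is not told which graphs share one. Every graph may come from its own deformation of its template, so a continuum of models can be treated by taking a net of it as templates. Edges may be weighted or random and sparse. The kernel only needs to be Lipschitz in an $L^1$ sense, which admits stochastic block models and random geometric graphs with a hard threshold.

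### 1.2 Related Work

Convergence of a fixed network on random graphs is studied in [KBV20, CKTV24]. The uniform analysis of [MLLK22] was extended to sparse and noisy graphs in [MKL24]. Distribution-free bounds, with much slower rates, are given in [Lev23, RJL25], and node-level learning from one graph is treated in [KV26]. These works evaluate networks on the observed graphs and do not determine what an arbitrary learner can achieve.

Optimal graphon estimation from one graph is studied in [GLZ15, KV19]. For several unaligned graphs, [SR26] matches nodes by degree, which requires a strictly monotone degree function, and [Dan26] studies two-sample testing. Estimated graphons are used for data augmentation in [HJLH22, ARS25].

We use the following existing ideas.

- MPNNs factor through iterated spaces of measures [CLM+22, BLH+23, RJL25].
- Wasserstein distances can be bounded scale by scale [Dud69], and $n^{-1/D}$ is the minimax rate for $n$ directly observed points [SP18].
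- Clustering errors can be controlled by a union bound over all assignments [GLZ15].
- Candidates can be selected by pairwise tests [Yat85, MŠ08].
- Matching moments gives lower bounds for tolerant testing [VV11, CJKL22] and for binomial mixtures [VKVK19].

### 1.3 Main Contributions

**Theorem 1.1** (Informal version of Corollary 3.3 and Theorem 3.4). *Consider $m$ graphs with $N$ nodes and average degree of order $\Delta$, of which $m_0$ are labeled. Up to logarithmic factors, all tasks with $\Gamma$ slightly deformed templates and margin $\gamma$ can be learned if and only if*

$$m_0\gtrsim\Gamma,\qquad mN\gtrsim\Gamma\gamma^{-D},\qquad \Delta\gtrsim\gamma^{-2}.$$

The dimension affects only the total number of nodes, and unlabeled graphs can supply these. The main step is Theorem 3.1. Without using labels, it recovers the limit outputs of all Lipschitz MPNNs simultaneously at the rate $(\Gamma/mN)^{1/D}+\Delta^{-1/2}$.

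## 2 Preliminaries

Euclidean spaces carry the maximum norm $\|\cdot\|$. A graph $G$ consists of a symmetric matrix $(a_{ij})\in[0,1]^{N\times N}$ and features $\mathbf f_i^{(0)}\in[0,1]^F$.

### 2.1 Message Passing Graph Neural Networks

An MPNN $\Theta$ with message and update functions $(\Phi^{(t)},\Psi^{(t)})_{t=1}^T$ computes

$$\mathbf m_i^{(t)}=\frac{\sum_ja_{ij}\Phi^{(t)}(\mathbf f_i^{(t-1)},\mathbf f_j^{(t-1)})}{\sum_ja_{ij}},\qquad \mathbf f_i^{(t)}=\Psi^{(t)}(\mathbf f_i^{(t-1)},\mathbf m_i^{(t)}),$$

with $0/0=0$. Its output is $\Theta(G)=\frac1N\sum_i\mathbf f_i^{(T)}\in\mathbb R^{F_T}$. Its *width* is the largest dimension of a message or of a feature in layers $1,\dots,T$.

Fix $L,B\ge1$. The class $\mathrm{Lip}_{L,B}$ contains all MPNNs, **of any width**, whose message and update functions are $L$-Lipschitz and have norm at most $B$ at the origin.

### 2.2 Random Graph Models

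Fix $A\ge1$ and $D\ge2$.

**Definition 2.1.** A *random graph model (RGM)* $\mathsf M=(\chi,\mu,W,f)$ consists of a probability space, a symmetric measurable kernel $W:\chi^2\to[0,1]$, and a measurable signal $f:\chi\to[0,1]^F$. It is *regular* if $(\chi,d)$ is a compact metric space, $\mu$ is Borel, and:

1. for $0<r\le1$, the space $\chi$ is covered by at most $Ar^{-D}$ balls of radius $r$;
2. $\|f(x)-f(x')\|$ and $\|W(x,\cdot)-W(x',\cdot)\|_{L^1(\mu)}$ are at most $A\,d(x,x')$;
3. $\mathrm d_W(x):=\int W(x,y)\,d\mu(y)\ge1/A$ for all $x$.

After rescaling, this includes the symmetric models of [MLLK22]. Spaces of dimension below $2$ satisfy the definition with $D=2$.

To sample a graph, draw $X_1,\dots,X_N$ independently from $\mu$ and set $\mathbf f_i^{(0)}=f(X_i)$. We allow two kinds of edges.

- *Weighted:* $a_{ij}=W(X_i,X_j)$. In this case we put $\rho=1$.
- *Binary:* given the points, the $a_{ij}$ with $i\le j$ are independent Bernoulli variables with means $\rho W(X_i,X_j)$, where $0<\rho\le1$.

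We write $\Delta=\rho N$ and assume $\Delta\ge2$. The points $X_i$ are not observed.

**Definition 2.2.** An RGM $(\tilde\chi,\tilde\mu,\tilde W,\tilde f)$, not necessarily regular, is an *$\eta$-deformation* of $\mathsf M$ if $\mu$ and $\tilde\mu$ have a coupling whose independent copies $(X,\tilde X)$ and $(X',\tilde X')$ satisfy

$$\mathbb E\|f(X)-\tilde f(\tilde X)\|\le\eta,\qquad \mathbb E|W(X,X')-\tilde W(\tilde X,\tilde X')|\le\eta .$$

### 2.3 Continuous Message Passing Neural Networks

On an RGM with positive degrees, an MPNN starts from $f^{(0)}=f$ and computes

$$\mathbf m^{(t)}(x)=\int\frac{W(x,y)}{\mathrm d_W(x)}\Phi^{(t)}\big(f^{(t-1)}(x),f^{(t-1)}(y)\big)\,d\mu(y),\qquad f^{(t)}=\Psi^{(t)}(f^{(t-1)},\mathbf m^{(t)}).$$

Its output is $\Theta(\mathsf M)=\int f^{(T)}d\mu$. We define

$$\operatorname{dist}(\mathsf M,\mathsf M')=\sup_{\Theta\in\mathrm{Lip}_{L,B}}\|\Theta(\mathsf M)-\Theta(\mathsf M')\|.$$

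A *finite RGM* has finitely many points and positive degrees. It is a graph with node and edge weights.

### 2.4 Data Distribution

A *task* consists of regular templates $\mathsf M^1,\dots,\mathsf M^\Gamma$, labels $y^j$, probabilities $p_j$, and a choice of deformations. The $m\ge\Gamma$ training graphs and the test graph are generated independently. For each one, we draw $j$ with probability $p_j$ and sample from an $\eta$-deformation of $\mathsf M^j$.

The deformation may depend arbitrarily on $j$ and on which graph is being generated. In particular, the test graph may be deformed differently from the training graphs. Labels are revealed on a uniformly random set $I$ of $m_0\ge1$ training graphs.

The loss $\mathcal L$ is nonnegative, bounded, and $L_{\mathcal L}$-Lipschitz in its first argument. We write $R_{\rm exp}$ for the expected loss on the test graph, and

$$R_\infty(\Theta)=\sum_jp_j\,\mathcal L(\Theta(\mathsf M^j),y^j)$$

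for the loss on the templates.

For labels $\pm1$ and $F_T=1$, a task has *margin* $\gamma$ if some $\Theta\in\mathrm{Lip}_{L,B}$ satisfies $y^j\Theta(\mathsf M^j)\ge\gamma$ for all $j$. The *ramp loss* is $\mathcal L_\gamma(o,y)=\min\{1,(1-yo/\gamma)_+\}$.

## 3 Convergence and Generalization of MPNNs

The constants $C,c>0$ depend only on $A,D,T,L,B,F_T$ and may change from line to line. The learner knows these parameters, $\rho$ and $\Gamma$, but does not need $\eta$. Set

$$\varepsilon=\Big(\frac{\Gamma}{mN}\Big)^{1/D}+\frac1{\sqrt\Delta},\qquad \lambda=\log(2\Gamma\Delta).$$

### 3.1 Convergence

**Theorem 3.1.** *There is a procedure that maps graphs $G_1,\dots,G_m$ to finite RGMs $\hat{\mathsf M}_1,\dots,\hat{\mathsf M}_m$ with the following property. Let $\mathsf M_1,\dots,\mathsf M_m$ be regular RGMs, at most $\Gamma$ of them distinct. If the $G_i$ are sampled independently from $\eta$-deformations of the $\mathsf M_i$, then*

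$$\mathbb E\,\frac1m\sum_{i=1}^m\ \sup_{\Theta\in\mathrm{Lip}_{L,B}}\big\|\Theta(\hat{\mathsf M}_i)-\Theta(\mathsf M_i)\big\|\le C\lambda^{2T+1}(\varepsilon+\eta).\tag{1}$$

*At most $\Gamma$ of the outputs are distinct, and each has at most $A\Delta^{D/2}$ points.*

The proof is in Appendix B.

**Discussion.** A node has about $\Delta$ neighbors, so its neighborhood can be at Wasserstein distance of order $\Delta^{-1/D}$ from its limit. The procedure improves on this by a statistical form of color refinement, in which similar nodes from different graphs share their observations.

Describing a neighborhood at scale $r$ takes $r^{-D}$ numbers, but a Lipschitz function damps errors at that scale by the factor $r$. At scale $r$, it therefore suffices to group the nodes into $(r/\varepsilon)^D$ clusters. Each scale then has $\varepsilon^{-D}$ unknowns per template, whereas the kernel at resolution $\varepsilon$ has $\varepsilon^{-2D}$.

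Two further points matter. Clusters must be spread over many graphs, or they would fit the sampling noise of single graphs. Also, the colors of one round are inexact and depend on the same edges as the next round. We therefore cluster in a way that passes arbitrary input errors on linearly.

### 3.2 Generalization

We replace the empirical loss by

$$\hat R(\Theta)=\frac1{m_0}\sum_{i\in I}\mathcal L(\Theta(\hat{\mathsf M}_i),y_i).$$

**Theorem 3.2.** *For every task and every $h\ge1$, with the supremum over all $\Theta\in\mathrm{Lip}_{L,B}$ of width at most $h$,*

$$\mathbb E\sup_\Theta|\hat R(\Theta)-R_{\rm exp}(\Theta)|\le\|\mathcal L\|_\infty\sqrt{\frac\Gamma{m_0}}+CL_{\mathcal L}\Big(\lambda^{2T+1}(\varepsilon+\eta)+\sqrt{\frac{\log 2h}{\Delta}}\Big).$$

*Moreover, a suitable approximate minimizer $\hat\Theta\in\mathrm{Lip}_{L,B}$ of $\hat R$ competes with networks of all widths:*

$$\mathbb E\,R_{\rm exp}(\hat\Theta)\le\inf_{\Theta\in\mathrm{Lip}_{L,B}}R_\infty(\Theta)+2\|\mathcal L\|_\infty\sqrt{\frac\Gamma{m_0}}+CL_{\mathcal L}\lambda^{2T+1}(\varepsilon+\eta).$$

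The proof is in Appendix C.1. The ramp loss dominates the classification error, and its infimum above is zero on tasks with margin $\gamma$. This gives the following corollary.

**Corollary 3.3.** *On every task with margin $\gamma$, the network $\hat\Theta$ trained with $\mathcal L_\gamma$ misclassifies the test graph with probability at most*

$$2\sqrt{\Gamma/m_0}+C\lambda^{2T+1}(\varepsilon+\eta)/\gamma .$$

### 3.3 Optimality

**Theorem 3.4.** *Let $D$ be an integer, $A\ge2D+2$, $\Gamma$ even, $F\ge1+\log_2\Gamma$ and $F_T=1$. Put $\ell=\log(2mN)$. The following hold for both kinds of edges.*

**(i)** *Let $0<\vartheta\le1$ and $\eta=\vartheta\gamma$. Every learner, whatever classifier it returns, errs with probability at least $1/3$ on some task with margin $\gamma$ in each of these cases:*

- *(a) $m_0\le\Gamma/3$ and $\gamma\le c$;*
- *(b) $\gamma\le c\,\vartheta\,\ell^{-1}(\Gamma/mN)^{1/D}$;*
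- *(c) $\gamma\le c\,\ell^{-1}\Delta^{-1/2}$.*

*Cases (a) and (c) use no deformation. Case (b) deforms only the test graph.*

**(ii)** *Let $\eta=0$ and $C\Delta^{-1/2}\le\gamma\le c(\Gamma/mN)^{1/D}$. Every learner that returns a network in $\mathrm{Lip}_{L,B}$ has expected test loss at least $1/3$, for the loss $\mathcal L_\gamma$, on some task with margin $\gamma$.*

**(iii)** *Let $\eta=0$. For every procedure, the worst case of the left side of (1) is at least $c(\Gamma/mN)^{1/D}$. For binary edges it is also at least $c\,\ell^{-1}\Delta^{-1/2}$.*

The proof is in Appendix C.2. Since $\lambda\le\ell$, the choice $\vartheta=c\lambda^{-2T-1}$ shows that Corollary 3.3 and part (i) match up to powers of $\ell$. This is the precise meaning of Theorem 1.1. Parts (i)(c) and (ii) show that the term $L_{\mathcal L}\varepsilon$ in Theorem 3.2 is needed, up to logarithms, even for undeformed weighted graphs.

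**Comparison to other bounds.** The table lists the term that multiplies $L_{\mathcal L}$, without logarithms or deformations and for fixed $\Gamma$. In the first two rows we omit a factor $m^{-1/2}$, which Section 4 shows cannot hold independently of the width.

| | Edges | Trained on | Rate |
|---|---|---|---|
| [MLLK22] | weighted | observed graphs | $N^{-1/(2D+2)}$ |
| [MKL24] | binary | observed graphs | $\rho^{-1}N^{-1/(2D+2)}$ |
| Theorem 3.2 | both | denoised graphs | $(mN)^{-1/D}+(\rho N)^{-1/2}$ |
| Theorem 3.4 (lower bound) | both | anything | $(mN)^{-1/D}+(\rho N)^{-1/2}$ |

## 4 An Example Where the Empirical Loss Fails

Take weighted graphs with $W\equiv1$, $\eta=0$, $m_0=m$, and an integer $D\ge2$. Suppose that in every template the first $D$ coordinates of the signal are uniform on $[0,1]^D$. Use the ramp loss with $\gamma=N^{-1/D}/16$.

**Proposition 4.1.** *With probability at least $1-m^2e^{-N/8}$, some $\Theta\in\mathrm{Lip}_{1,1}$ of width $m$ satisfies $R_{\rm emp}(\Theta)=0$ and $R_{\rm exp}(\Theta)\ge1-me^{-N/8}$.*

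*Proof.* Use only the first $D$ feature coordinates. Let $r=4\gamma$, and let $P_i$ be the set of features of $G_i$. A node with feature $x$ sends the message whose $i$-th coordinate is $(r-d(x,P_i))_+$.

On $G_i$, the aggregated $i$-th coordinate $u_i$ equals $r$. The $r$-neighborhood of $P_i$ has volume at most $N(2r)^D\le1/4$. By Hoeffding's inequality, an independent graph therefore has $u_i\le r/2$ except with probability $e^{-N/8}$. Use the update

$$\tfrac12\max_{i:\,y_i=1}(u_i-r/2)_+-\tfrac12\max_{i:\,y_i=-1}(u_i-r/2)_+,$$

where an empty maximum is zero, and let later layers copy it. By a union bound, with the stated probabilities the output is $y_i\gamma$ on every $G_i$ and $0$ on the test graph. ∎

Thus the uniform generalization error tends to $1$ as $N\to\infty$ whenever $m\le e^{N/20}$. For $D\ge3$, fixed $\Gamma$, and any such task with margin $\gamma$, the learner of Theorem 3.2 has vanishing loss with only polylogarithmically many graphs.

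At $m=N^2$, the main generalization theorems of [MLLK22] and [MKL24], whose constants do not involve the width, would make the uniform generalization error tend to $0$. They therefore cannot hold as stated. The proof in [MLLK22] equates the expected supremum of a squared centered sum with the variance of a supremum, and this step is invalid. Their convergence theorem does not use that step.

## 5 Conclusion

Graph classification on random graph models is governed by the number of labels, the total number of nodes, and the degree. All nodes of all graphs do count as samples, provided that the graphs are denoised jointly before training.

The result has three limitations. First, the procedure searches over exponentially many clusterings, and we do not know whether its rate is attainable in polynomial time. Second, the bounds match only up to powers of $\log(mN)$ that grow with the depth. Third, the node threshold is proved for MPNN learners under the ramp loss, and for arbitrary classifiers when the test graph may be slightly deformed. Without any deformation, a classifier can exploit exact coincidences between samples, as in [GP24], and we do not determine the threshold in that case.

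## References

[ARS25] A. Azizpour, R. Ramezanpour, S. Segarra. From moments to models: graphon-mixture learning for mixup and contrastive learning. arXiv:2510.03690.

[BLH+23] J. Böker, R. Levie, N. Huang, S. Villar, C. Morris. Fine-grained expressivity of graph neural networks. NeurIPS, 2023.

[BLM13] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[CJKL22] C. Canonne, A. Jain, G. Kamath, J. Li. The price of tolerance in distribution testing. COLT, 2022.

[CKTV24] M. Cordonnier, N. Keriven, N. Tremblay, S. Vaiter. Convergence of message passing graph neural networks with generic aggregation on large random graphs. JMLR, 2024.

[CLM+22] S. Chen, S. Lim, F. Mémoli, Z. Wan, Y. Wang. Weisfeiler-Lehman meets Gromov-Wasserstein. ICML, 2022.

[Dan26] S. Dan. Two-sample testing for random graphs without vertex correspondence. arXiv:2610.07503.

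[Dud69] R. M. Dudley. The speed of mean Glivenko–Cantelli convergence. Ann. Math. Statist., 1969.

[GLZ15] C. Gao, Y. Lu, H. H. Zhou. Rate-optimal graphon estimation. Ann. Statist., 2015.

[GP24] P. R. Gerber, Y. Polyanskiy. Likelihood-free hypothesis testing. IEEE Trans. Inform. Theory, 2024.

[HJLH22] X. Han, Z. Jiang, N. Liu, X. Hu. G-Mixup: graph data augmentation for graph classification. ICML, 2022.

[KBV20] N. Keriven, A. Bietti, S. Vaiter. Convergence and stability of graph convolutional networks on large random graphs. NeurIPS, 2020.

[KV19] O. Klopp, N. Verzelen. Optimal graphon estimation in cut distance. Probab. Theory Related Fields, 2019.

[KV26] N. Keriven, Y. Viegas. A theory of inductive node-level generalization from a single large graph. arXiv:2611.30937.

[Lev23] R. Levie. A graphon-signal analysis of graph neural networks. NeurIPS, 2023.

[MKL24] S. Maskey, G. Kutyniok, R. Levie. Generalization bounds for message passing networks on mixture of graphons. arXiv:2404.03473.

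[MLLK22] S. Maskey, R. Levie, Y. Lee, G. Kutyniok. Generalization analysis of message passing neural networks on large random graphs. arXiv:2202.00645.

[MŠ08] S. Mahalanabis, D. Štefankovič. Density estimation in linear time. COLT, 2008.

[RJL25] L. Rauchwerger, S. Jegelka, R. Levie. Generalization, expressivity, and universality of graph neural networks on attributed graphs. ICLR, 2025.

[SP18] S. Singh, B. Póczos. Minimax distribution estimation in Wasserstein distance. arXiv:1802.08855.

[SR26] R. B. Sogan, T. Rebafka. Low-complexity and consistent graphon estimation from multiple networks. arXiv:2603.15578.

[VKVK19] R. K. Vinayak, W. Kong, G. Valiant, S. Kakade. Maximum likelihood estimation for learning populations of parameters. ICML, 2019.

[VV11] G. Valiant, P. Valiant. The power of linear estimators. FOCS, 2011.

[Yat85] Y. G. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. Ann. Statist., 1985.

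# Appendix

## A Definitions and Notation

By induction over the layers, all features and messages of networks in $\mathrm{Lip}_{L,B}$ have norm at most $C$. In particular $\operatorname{dist}\le C$. Approximate minimizers are chosen from fixed countable dense families, so that all procedures are measurable. Appendix D lists the standard tools that we use.

**Colors.** For a signed measure $\xi$ on a metric space, let $\|\xi\|_*$ be the supremum of $\int\phi\,d\xi$ over $1$-Lipschitz functions with $|\phi|\le1$. On probability measures over a space of diameter at most $1$, this gives the Wasserstein distance. For a symmetric set $\mathcal F$ of functions, we likewise write $\|\xi\|_{\mathcal F}=\sup_{g\in\mathcal F}\xi(g)$.

Let $\bar\nu$ be the normalization of a positive measure $\nu$, taken to be a fixed probability measure if $\nu=0$. Suppose that $\nu$ has mass $|\nu|\ge1/A$. Since $|\nu|(\bar\nu-\bar\nu')=\nu-\nu'+(|\nu'|-|\nu|)\bar\nu'$, we have

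$$\|\bar\nu-\bar\nu'\|_*\le2A\|\nu-\nu'\|_*.\tag{2}$$

Let $\mathcal H_0=[0,1]^F$ and $\mathcal H_{t+1}=\mathcal H_t\times\mathcal P(\mathcal H_t)$, with the maximum of the two metrics. These spaces are compact and have diameter at most $1$. For an RGM with positive degrees, define

$$z_0=f,\qquad \nu_t(x)=(z_t)_*\big(W(x,\cdot)\mu\big),\qquad z_{t+1}(x)=\big(z_t(x),\bar\nu_t(x)\big),\qquad \pi_t=(z_t)_*\mu .$$

We call $z_t(x)$ the *color* of $x$. A set $S\subset\mathcal H_t$ is *thin* if, for all $0<r\le1$, it is covered by at most $A(4A^2/r)^D$ closed balls of radius $r$ centered in $S$.

**Lemma A.1.**

*(a) For RGMs with positive degrees, $\operatorname{dist}(\mathsf M,\mathsf M')\le(2L^2)^T\|\pi_T-\pi_T'\|_*$.*

*(b) If $\mathsf M$ is regular, then $z_t(\chi)$ is compact and all its subsets are thin.*

*(c) If $\mathsf M$ is regular and $0<r\le1$, some finite RGM $\mathsf M'$ with at most $Ar^{-D}$ points satisfies $\|\pi_T-\pi_T'\|_*\le Cr$.*

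*Proof.* (a) We have $f^{(t)}=\theta_t\circ z_t$, where $\theta_0$ is the identity and

$$\theta_{t+1}(z,\nu)=\Psi^{(t+1)}\Big(\theta_t(z),\int\Phi^{(t+1)}(\theta_t(z),\theta_t(z'))\,d\nu(z')\Big).$$

Working coordinate by coordinate gives $\operatorname{Lip}(\theta_{t+1})\le2L^2\operatorname{Lip}(\theta_t)$. Finally, $\Theta(\mathsf M)=\int\theta_T\,d\pi_T$.

(b) We have $\|\nu_t(x)-\nu_t(x')\|_*\le A\,d(x,x')$. By (2) and induction, $z_t$ is $2A^2$-Lipschitz. It therefore maps balls of radius $r/(4A^2)$ to sets of diameter at most $r$.

(c) Partition $\chi$ into at most $Ar^{-D}$ cells of diameter at most $2r$, and discard null cells. Let $[x]$ be the cell of $x$. Give each cell its measure and the signal of one of its points, and average $W$ over products of cells.

Then $\nu_t'([x])$ is the image of $W_{[x]}\mu$ under $y\mapsto z_t'([y])$, where $W_{[x]}$ is the average of $W(x',\cdot)$ over $x'\in[x]$. This average is within $2Ar$ of $W(x,\cdot)$ in $L^1$. By (2), the numbers $\delta_t=\sup_xd(z_t(x),z_t'([x]))$ satisfy $\delta_0\le2Ar$ and $\delta_{t+1}\le2A(2Ar+\delta_t)$. ∎

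**Lemma A.2.** *Consider finite RGMs with $K$ points in total. For every $\Theta\in\mathrm{Lip}_{L,B}$, some network in $\mathrm{Lip}_{L,B}$ of width at most $\max\{F_T,(K+1)^2\}$ has the same outputs on them.*

*Proof.* Let $\mathcal A_t$ and $\mathcal B_t$ contain the origin together with the features and the aggregated messages, respectively, that occur in layer $t$. For each pair of points in one of these sets, keep a coordinate that realizes their distance. This gives coordinate projections $\Pi_t$ and $\Pi_t'$ onto at most $(K+1)^2$ coordinates that are isometric on $\mathcal A_t$ and $\mathcal B_t$. For $t=0$ and $t=T$, take $\Pi_t$ to be the identity instead.

For $u,u'\in\mathcal A_{t-1}$ and $w\in\mathcal B_t$, define the new message and update functions by

$$(\Pi_{t-1}u,\Pi_{t-1}u')\mapsto\Pi_t'\Phi^{(t)}(u,u'),\qquad (\Pi_{t-1}u,\Pi_t'w)\mapsto\Pi_t\Psi^{(t)}(u,w).$$

They are $L$-Lipschitz and have norm at most $B$ at the origin. Extend them by McShane's theorem. Aggregation commutes with $\Pi_t'$, so the new features are $\Pi_tf^{(t)}$. ∎

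**Coupling with a clean graph.** Let $G$, with weights $\tilde a_{ij}$ and features $\tilde{\mathbf f}_i$, be sampled from an $\eta$-deformation of a regular $\mathsf M$. We couple it with a sample $G^\circ$ of $\mathsf M$, with points $X_i$ and weights $a_{ij}$. To do so, use Definition 2.2 independently at each node, and generate corresponding binary edges from the same uniform variable. Put $q_i=\frac1\Delta\sum_ja_{ij}$ and

$$U_i=\|\tilde{\mathbf f}_i-f(X_i)\|+\frac1\Delta\sum_j|\tilde a_{ij}-a_{ij}|+|q_i-\mathrm d_W(X_i)|+\frac1\Delta,\qquad U=\frac1N\sum_iU_i.$$

Given $X_i$, the weights $a_{ij}$ with $j\ne i$ are independent, with mean $\rho\,\mathrm d_W(X_i)$ and variance at most $\rho$. Hence

$$\mathbb EU\le2\eta+C\Delta^{-1/2}.\tag{3}$$

Since $\mathrm d_W\le1$, any numbers $0\le\delta_j\le C$ satisfy

$$\frac1{N\Delta}\sum_{i,j}a_{ij}\delta_j=\frac1N\sum_jq_j\delta_j\le\frac1N\sum_j\delta_j+CU.\tag{4}$$

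## B Convergence Analysis

### B.1 Preparation

We start with the behavior of a single network.

**Lemma B.1.** *For every $\Theta\in\mathrm{Lip}_{L,B}$,*

$$\|\Theta(G)-\Theta(G^\circ)\|\le CU,\qquad \|\Theta(G)-\Theta(\mathsf M)\|\le C(U+V_\Theta).$$

*Here $V_\Theta\ge0$ depends only on $\Theta$ and the clean sample, and $\mathbb E\exp(c\Delta V_\Theta^2)\le3h$ if $\Theta$ has width $h$.*

*Proof.* Let $\mathbf f_i^{(t)},\mathbf m_i^{(t)}$ be the features and aggregated messages on $G$. Let $\mathbf r_i^{(t)},\mathbf s_i^{(t)}$ be either those on $G^\circ$, or those on $\mathsf M$ evaluated at $X_i$. Put $\delta_i^{(t)}=\|\mathbf f_i^{(t)}-\mathbf r_i^{(t)}\|$ and

$$\xi_i^{(t)}=\frac1\Delta\sum_{j\ne i}a_{ij}\big(\Phi^{(t)}(\mathbf r_i^{(t-1)},\mathbf r_j^{(t-1)})-\mathbf s_i^{(t)}\big).$$

Start from the identity

$$\Big(\frac1\Delta\sum_j\tilde a_{ij}\Big)(\mathbf m_i^{(t)}-\mathbf s_i^{(t)})=\frac1\Delta\sum_j\tilde a_{ij}\big(\Phi^{(t)}(\mathbf f_i^{(t-1)},\mathbf f_j^{(t-1)})-\mathbf s_i^{(t)}\big).$$

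Replace the first factor by $\mathrm d_W(X_i)\ge1/A$. On the right, replace $\tilde a$ by $a$ and $\mathbf f$ by $\mathbf r$. Since all features and messages are bounded, this yields

$$\|\mathbf m_i^{(t)}-\mathbf s_i^{(t)}\|\le C\Big(U_i+\frac1\Delta\sum_ja_{ij}(\delta_i^{(t-1)}+\delta_j^{(t-1)})+1\wedge\|\xi_i^{(t)}\|\Big).$$

Apply $\Psi^{(t)}$, average over $i$, use (4), and iterate over $t$. We obtain

$$\frac1N\sum_i\delta_i^{(T)}\le CU+\frac CN\sum_{t,i}1\wedge\|\xi_i^{(t)}\|.$$

When the reference is $G^\circ$, only the omitted loop contributes to $\xi_i^{(t)}$. Thus $\|\xi_i^{(t)}\|\le C/\Delta$, which proves the first claim.

When the reference is $\mathsf M$, condition on $X_i$. Each coordinate of $\xi_i^{(t)}$ is then a sum of independent centered terms of size at most $C/\Delta$, with total variance at most $C/\Delta$. Bernstein's inequality gives $\mathbb P(1\wedge\|\xi_i^{(t)}\|>s)\le2he^{-2c\Delta s^2}$, and hence

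$$\mathbb E\exp\big(c\Delta(1\wedge\|\xi_i^{(t)}\|)^2\big)\le3h.$$

The same holds for the pooling error $\xi=\frac1N\sum_if^{(T)}(X_i)-\Theta(\mathsf M)$. By convexity, it also holds for

$$V_\Theta=\frac1{T+1}\Big(1\wedge\|\xi\|+\frac1N\sum_{t,i}1\wedge\|\xi_i^{(t)}\|\Big).\qquad∎$$

The following selection rule is a form of the one in [MŠ08].

**Lemma B.2.** *Let $\Omega$ be a finite set of candidates and $y$ an observation. For $\omega,\omega'\in\Omega$, let $g_{\omega\omega'}=-g_{\omega'\omega}$ be real functions defined on $\Omega$ and at $y$. Let $\hat\omega$ minimize*

$$\Lambda(\omega)=\max_{\omega'\in\Omega}\big[g_{\omega\omega'}(\omega)-g_{\omega\omega'}(y)\big].$$

*Then $g_{\omega\hat\omega}(\omega)-g_{\omega\hat\omega}(\hat\omega)\le2\Lambda(\omega)$ for every $\omega\in\Omega$.*

*Proof.* The left side equals $[g_{\omega\hat\omega}(\omega)-g_{\omega\hat\omega}(y)]+[g_{\hat\omega\omega}(\hat\omega)-g_{\hat\omega\omega}(y)]$, which is at most $\Lambda(\omega)+\Lambda(\hat\omega)$. ∎

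Next we split Lipschitz functions into scales in such a way that each piece remains Lipschitz.

**Lemma B.3.** *Let $S\subset\mathcal H_t$ be compact and thin, and let $r_j=2^{-j}$. There are compact symmetric sets $\mathcal F_0,\mathcal F_1,\dots$ of functions on $S$ such that:*

*(a) $\mathcal F_j$ spans a space of dimension $k_j\le Cr_j^{-D}$;*

*(b) its members are bounded by $6r_j$ and are $C(j+1)$-Lipschitz;*

*(c) for all $J\ge0$ and all sub-probability measures $\nu,\nu'$ on $S$,*

$$\|\nu-\nu'\|_*\le4r_J+\sum_{j=0}^J\|\nu-\nu'\|_{\mathcal F_j}.$$

*Proof.* Fix $j$ and write $r=r_j$. Take an $r$-net $P\subset S$ with $|P|\le Cr^{-D}$, and let $\beta=\log(2|P|)/r$. For $u\in\mathbb R^P$, let $\psi_u$ be the probability vector proportional to $e^{-\beta u}$. Its entropy is at most $\log|P|$, so

$$\mathbb E_{\psi_u}u\le\min u+r.\tag{5}$$

Define $Q_j\phi(z)=\mathbb E_{\psi_{d(z,\cdot)}}\phi$. This operator has rank at most $|P|$. For $1$-Lipschitz $\phi$, inequality (5) gives $|Q_j\phi-\phi|\le2r$.

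We now bound the Lipschitz constant of $Q_j\phi$. Let $\delta=d(z,z')$. If $\delta\ge r$, then $|Q_j\phi(z)-Q_j\phi(z')|\le5\delta$. Otherwise, for $s\in[0,1]$ set

$$u_s=(1-s)d(z,\cdot)+s\,d(z',\cdot),\qquad b_s=(1-s)\phi(z)+s\phi(z').$$

Then $|\phi-b_s|\le u_s$, $|u_1-u_0|\le\delta$ and $\min u_s\le2r$. By (5),

$$\Big|\frac d{ds}\mathbb E_{\psi_{u_s}}\phi\Big|=\beta\,\big|\operatorname{Cov}_{\psi_{u_s}}(\phi,u_1-u_0)\big|\le2\beta\delta\,\mathbb E_{\psi_{u_s}}u_s\le6\beta r\delta .$$

So $Q_j\phi$ is $C(j+1)$-Lipschitz.

Put $Q_{-1}=0$ and $\mathcal F_j=\{(Q_j-Q_{j-1})\phi:\operatorname{Lip}(\phi)\le1,\ |\phi|\le1\}$. Parts (a) and (b) follow from the bounds above. Part (c) follows by telescoping. ∎

The central lemma denoises one scale. Consider $m$ independent clean samples of one regular RGM, with node sets $V_1,\dots,V_m$. Let $V$ be their union and $n=mN$, and put $a_{vw}=0$ between different graphs.

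Let $S$ be a finite set and $p:\chi\to S$ a fixed measurable map. Let $\mathcal F$ be a compact symmetric set of functions $S\to[-1,1]$ that spans a space $E$ of dimension $k$. Equip the dual $E^*$ with the norm $\|\cdot\|_{\mathcal F}$, and define $u_x,y_v\in E^*$ by

$$u_x(g)=\int W(x,x')\,g(p(x'))\,d\mu(x'),\qquad y_v(g)=\frac1\Delta\sum_wa_{vw}\,g(p(X_w)).$$

**Lemma B.4.** *Let $0<s\le1$ and $K=\lceil As^{-D}\rceil$. There is a map $\tilde y\mapsto\hat u$ on $(E^*)^V$, which does not use $\mathsf M$ or $p$, and a random variable $R$, such that simultaneously for all inputs $\tilde y$,*

$$\frac1n\sum_v\|\hat u_v-u_{X_v}\|_{\mathcal F}\le\frac2n\sum_v\|\tilde y_v-y_v\|_{\mathcal F}+R.$$

*Moreover,*

$$\mathbb ER\le C(s+\sqrt\kappa),\qquad \kappa=\Big(\frac1\Delta+\frac kn+\frac{Kk}{n\Delta}\Big)\log\frac3s .$$

*Proof.* **Step 1: the map.** Let $\mathcal U$ be an $s$-net of the unit ball of $E^*$ with $|\mathcal U|\le(3/s)^k$. For a clustering $\tau:V\to[K]$, let $n_{bi}$ be the number of nodes of $V_i$ in cluster $b$. Call $\tau$ *spread* if

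$$\operatorname{sp}(\tau):=\sum_{b=1}^K\Big(\sum_{i=1}^mn_{bi}^2\Big)^{1/2}\le2N\sqrt m+\sqrt{Kn}.$$

Constant clusterings are spread. The candidates are the families $\omega=(\theta_{\tau(v)})_{v\in V}$ with $\tau$ spread and $\theta_1,\dots,\theta_K\in\mathcal U$.

For $\theta,\theta'\in\mathcal U$, fix $g_{\theta\theta'}=-g_{\theta'\theta}\in\mathcal F\cup\{0\}$ with $(\theta-\theta')(g_{\theta\theta'})=\|\theta-\theta'\|_{\mathcal F}$. Let $\hat u$ be the candidate selected by Lemma B.2 for the observation $\tilde y$ and the functions

$$g_{\omega\omega'}(u)=\frac1n\sum_vu_v(g_{\omega_v\omega_v'}),\qquad u\in(E^*)^V.$$

The error of $\hat u$ is always at most $2$, so we may assume $\kappa\le1$.

**Step 2: a good candidate.** Partition $\chi$ into $K$ cells, where cell $b$ lies within distance $s$ of a point $x_b$ and has measure $\mu_b$. Let $\tau^*(v)$ be the cell of $X_v$. Choose $\theta_b^*\in\mathcal U$ within $s$ of $u_{x_b}$, and put $\omega_v^*=\theta^*_{\tau^*(v)}$. By Jensen's inequality,

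$$\mathbb E\operatorname{sp}(\tau^*)\le\sum_b\sqrt{m(N^2\mu_b^2+N\mu_b)}\le N\sqrt m+\sqrt{Kn}.$$

Changing one point changes $\operatorname{sp}(\tau^*)$ by at most $1$, so its variance is at most $n$. By Chebyshev's inequality, $\tau^*$ fails to be spread with probability at most $1/N$. On that event we set $R=2$.

Otherwise $\omega^*$ is a candidate, and Lemma B.2 gives

$$\frac1n\sum_v\|\hat u_v-\omega_v^*\|_{\mathcal F}\le\frac2n\sum_v\|\tilde y_v-y_v\|_{\mathcal F}+2\Lambda_0,\qquad \Lambda_0=\max_{\omega}\frac1n\sum_v(\omega_v^*-y_v)(g_{\omega_v^*\omega_v}).$$

Also $\|\omega_v^*-u_{X_v}\|_{\mathcal F}\le(1+A)s$. The variable $\Lambda_0$ does not involve $\tilde y$. It remains to show $\mathbb E(\Lambda_0)_+\le C(s+\sqrt\kappa)$.

Put $u_x^i(g)=\frac1N\sum_{w\in V_i}W(x,X_w)g(p(X_w))$. For $v\in V_i$ and $b=\tau^*(v)$, write

$$\omega_v^*-y_v=(\theta_b^*-u_{x_b})+(u_{x_b}-u_{x_b}^i)+(u_{x_b}^i-u_{X_v}^i)+(u_{X_v}^i-y_v).\tag{6}$$

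The first term has norm at most $s$. The third has norm at most $\frac1N\sum_{w\in V_i}|W(x_b,X_w)-W(X_v,X_w)|$, whose expectation is at most $As+1/N$.

**Step 3: edge noise.** Condition on all points and fix a candidate $\omega$. The fourth term of (6) contributes

$$\frac1{n\Delta}\sum_i\sum_{v,w\in V_i}\big(\rho W(X_v,X_w)-a_{vw}\big)\,g_{\omega_v^*\omega_v}(p(X_w)).$$

Grouped by unordered pairs, this is a sum of independent centered terms of size at most $2/(n\Delta)$, with total variance at most $4/(n\Delta)$. The logarithm of the number of candidates is at most $n\log K+K\log|\mathcal U|\le Cn\Delta\kappa$. By Bernstein's maximal inequality, the largest absolute contribution has expectation at most $C\sqrt\kappa$.

**Step 4: node noise.** For $\theta\in\mathcal U$, define

$$Z_i(\theta)=\max_b\big|(u_{x_b}-u_{x_b}^i)(g_{\theta_b^*\theta})\big|,\qquad \zeta=\sqrt{\frac{2\log(2K^2)}N},\qquad Y_i(\theta)=(Z_i(\theta)-\zeta)_+ .$$

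The $\theta_b^*$ are not random. Hoeffding's inequality therefore gives $\mathbb P(Y_i(\theta)>t)\le K^{-1}e^{-Nt^2/2}$ for $t\ge0$, and so $\mathbb E\exp(NY_i(\theta)^2/4)\le1+1/K$. The graphs are independent. By (10), the variable $Q=\max_\theta\sum_iY_i(\theta)^2$ satisfies

$$\mathbb EQ\le\frac4N\Big(\log|\mathcal U|+\frac mK\Big).$$

For a candidate given by $\tau$ and $\theta_1,\dots,\theta_K$, the second term of (6) contributes at most

$$\zeta+\frac1n\sum_{b,i}n_{bi}Y_i(\theta_b)\le\zeta+\frac{\operatorname{sp}(\tau)}n\sqrt Q\le\zeta+C\sqrt{\Big(\frac1m+\frac Kn\Big)Q}.$$

Here we used the Cauchy–Schwarz inequality and the fact that $\tau$ is spread. The last bound is the same for all candidates. Since $\Delta\le N$, we have $\zeta^2\le C\kappa$ and

$$\Big(\frac1m+\frac Kn\Big)\mathbb EQ\le4\Big(\frac{\log|\mathcal U|}n+\frac1{KN}+\frac{K\log|\mathcal U|}{nN}+\frac1{N^2}\Big)\le C\kappa .$$

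Adding the four contributions completes the proof. ∎

### B.2 Proof of Theorem 3.1

Since $\operatorname{dist}\le C$, we may assume that $\Delta$ exceeds a large constant. From each graph, take $T+2$ disjoint sets of $\lfloor N/(T+2)\rfloor$ nodes. The induced subgraphs form batches $0,\dots,T+1$. Together with their clean copies, the batches are independent.

From now on $N$ and $\Delta$ refer to these subgraphs, which changes only constants. We first treat a single template.

**Proposition B.5.** *Suppose that all $m$ graphs have the same template $\mathsf M$. Put $n=mN$ and $\varepsilon_1=n^{-1/D}+\Delta^{-1/2}$. From batches $0,\dots,T$ one can compute a finite RGM $\hat{\mathsf M}$ with at most $A\Delta^{D/2}$ points such that*

$$\mathbb E\operatorname{dist}(\hat{\mathsf M},\mathsf M)\le C\lambda^{2T+1}(\varepsilon_1+\eta).$$

*Proof.* We have $\varepsilon_1\le1$. Choose $J$ with $\varepsilon_1\le r_J<2\varepsilon_1$, so that $J+1\le C\lambda$. Since $D\ge2$ and $n\ge\varepsilon_1^{-D}$, the dimensions in Lemma B.3 satisfy

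$$r_j^2k_j/n\le Cr_j^{2-D}\varepsilon_1^D\le C\varepsilon_1^2\qquad(j\le J).\tag{7}$$

We construct estimated colors $\hat z_v^t\in\mathcal H_t$ on batches $t,\dots,T$. Those on batch $b$ depend only on batch $b$ and on batches $0,\dots,t-1$. Let $e_t$ be the largest value, over these batches, of

$$\mathbb E\,\frac1n\sum_vd(\hat z_v^t,z_t(X_v)).$$

We start with the observed features, so $e_0\le\eta$.

**Step 1: the distribution of colors.** Let $\pi_t^\circ$ and $\hat\pi_t$ be the empirical measures of the true and the estimated colors on batch $t$. Apply Lemma B.3 to $z_t(\chi)$. Expanding in an $L^2(\pi_t)$-orthonormal basis of the span of $\mathcal F_j$ gives $\mathbb E\|\pi_t^\circ-\pi_t\|_{\mathcal F_j}\le6r_j\sqrt{k_j/n}$. With (7), it follows that

$$\mathbb E\|\hat\pi_t-\pi_t\|_*\le e_t+C\lambda\varepsilon_1.\tag{8}$$

**Step 2: a common set of colors.** Let $t<T$. Among finite thin sets $S\subset\mathcal H_t$, choose one that minimizes $\int d(z,S)\,d\hat\pi_t(z)$ up to $\varepsilon_1$. Arbitrarily fine nets of $z_t(\chi)$ are competitors, by Lemma A.1(b). Hence

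$$\int d(z,S)\,d\pi_t(z)\le\varepsilon_1+2\|\hat\pi_t-\pi_t\|_*.\tag{9}$$

Fix one of the batches $t+1,\dots,T$. It is independent of $S$. Let $p(x)$ and $\hat p_v$ be nearest points of $S$ to $z_t(x)$ and $\hat z_v^t$. Then

$$d(\hat p_v,p(X_v))\le2d(\hat z_v^t,z_t(X_v))+2d(z_t(X_v),S).$$

By (8) and (9), the average of the left side over $v$ has expectation at most $C(e_t+\lambda\varepsilon_1)$.

**Step 3: denoising each scale.** Condition on $S$, and now let $\mathcal F_j$ be the classes of Lemma B.3 for $S$. For each $j\le J$, apply Lemma B.4 with

$$\mathcal F=\frac{\mathcal F_j}{6r_j},\qquad s=\frac{\varepsilon_1}{r_j},\qquad \tilde y_v(g)=\frac1\Delta\sum_w\tilde a_{vw}\,g(\hat p_w).$$

Call the output $\hat u^j$. The input depends on the batch in a complicated way, which is allowed because Lemma B.4 holds for all inputs simultaneously.

At every scale we have

$$Kk_j\le C(r_j/\varepsilon_1)^Dr_j^{-D}\le Cn.$$

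Together with (7) and $\Delta^{-1}\le\varepsilon_1^2$, this gives $r_j\mathbb ER\le C\sqrt\lambda\,\varepsilon_1$. By Lemma B.3(b), (3), (4) and Step 2,

$$\mathbb E\,\frac1n\sum_v\|\tilde y_v-y_v\|_{\mathcal F_j}\le C\lambda(e_t+\lambda\varepsilon_1+\eta).$$

The functional $u_{X_v}$ is integration against $\nu_v'=p_*(W(X_v,\cdot)\mu)$. Therefore

$$\mathbb E\,\frac1n\sum_v\|\hat u_v^j-\nu_v'\|_{\mathcal F_j}\le C\lambda(e_t+\lambda\varepsilon_1+\eta).$$

**Step 4: combining the scales.** Let $\hat\nu_v$ be a sub-probability measure on $S$ that minimizes $\sum_{j\le J}\|\nu-\hat u_v^j\|_{\mathcal F_j}$ up to $\varepsilon_1$. Since $\nu_v'$ is a competitor, Lemma B.3(c) gives

$$\|\hat\nu_v-\nu_v'\|_*\le9\varepsilon_1+2\sum_{j\le J}\|\hat u_v^j-\nu_v'\|_{\mathcal F_j}.$$

Moreover, $\|\nu_v'-\nu_t(X_v)\|_*$ is at most the left side of (9). Let $\hat z_v^{t+1}$ be the pair formed by $\hat z_v^t$ and the normalization of $\hat\nu_v$. By (2),

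$$e_{t+1}\le C\lambda^2(e_t+\lambda\varepsilon_1+\eta).$$

Iterating and using (8), we obtain $\mathbb E\|\hat\pi_T-\pi_T\|_*\le C\lambda^{2T+1}(\varepsilon_1+\eta)$.

Finally, among finite RGMs with at most $A\Delta^{D/2}$ points, choose $\hat{\mathsf M}$ whose distribution of level-$T$ colors is closest to $\hat\pi_T$, up to $\varepsilon_1$. By Lemma A.1(c) with $r=\Delta^{-1/2}$, this distribution is within $2\|\hat\pi_T-\pi_T\|_*+C\varepsilon_1$ of $\pi_T$. Lemma A.1(a) finishes the proof. ∎

*Proof of Theorem 3.1.* The procedure of Proposition B.5 is defined for any input. For every partition of the $m$ graphs into at most $\Gamma$ groups, run it on each group, and assign to each graph the output of its group. This gives at most $\Gamma^m$ candidates $\omega=(\omega_1,\dots,\omega_m)$.

Let $\omega^*$ come from the partition by templates, with group sizes $m_j$. Concavity gives $\sum_j\frac{m_j}m(m_jN)^{-1/D}\le(\Gamma/mN)^{1/D}$. Hence

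$$\mathbb E\,\frac1m\sum_i\operatorname{dist}(\omega_i^*,\mathsf M_i)\le C\lambda^{2T+1}(\varepsilon+\eta).$$

We use the remaining batch, with graphs $G_1',\dots,G_m'$, to select a candidate. For two possible outputs $\theta,\theta'$, Lemma A.2 provides a signed output coordinate $g_{\theta\theta'}=-g_{\theta'\theta}$ of a network of width at most $h$, where $\log h\le C\lambda$, such that

$$g_{\theta\theta'}(\theta)-g_{\theta\theta'}(\theta')\ge\tfrac12\operatorname{dist}(\theta,\theta').$$

Apply Lemma B.2 to the observation $(G_i')_i$ and the functions $g_{\omega\omega'}(x_1,\dots,x_m)=\frac1m\sum_ig_{\omega_i\omega_i'}(x_i)$. Call the selected candidate $(\hat{\mathsf M}_i)_i$. Then

$$\frac1m\sum_i\operatorname{dist}(\hat{\mathsf M}_i,\omega_i^*)\le4\Lambda(\omega^*).$$

Let $U^i$ and $V_{i,\omega}$ be the variables of Lemma B.1 for the graph $G_i'$ and the network behind $g_{\omega_i^*\omega_i}$. That lemma gives

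$$\Lambda(\omega^*)\le\frac1m\sum_i\operatorname{dist}(\omega_i^*,\mathsf M_i)+\frac Cm\sum_iU^i+\max_\omega\frac Cm\sum_iV_{i,\omega}.$$

Given batches $0,\dots,T$, the $V_{i,\omega}$ are independent over $i$. By (10),

$$c\Delta\,\mathbb E\max_\omega\sum_iV_{i,\omega}^2\le m\log(3h\Gamma).$$

So the last term in the bound on $\Lambda(\omega^*)$ has expectation at most $C\sqrt{\lambda/\Delta}$. Together with (3) and the triangle inequality, this proves (1). ∎

## C Generalization Analysis

### C.1 Proof of Theorem 3.2

Let $\hat p_j$ be the frequency of template $j$ among the labeled graphs. Then

$$\sup_{\Theta\in\mathrm{Lip}_{L,B}}|\hat R(\Theta)-R_\infty(\Theta)|\le\|\mathcal L\|_\infty\sum_j|\hat p_j-p_j|+\frac{L_{\mathcal L}}{m_0}\sum_{i\in I}\operatorname{dist}(\hat{\mathsf M}_i,\mathsf M_i).$$

We have $\mathbb E\sum_j|\hat p_j-p_j|\le\sum_j\sqrt{p_j/m_0}\le\sqrt{\Gamma/m_0}$. The set $I$ is independent of the graphs. Thus Theorem 3.1, applied conditionally on their templates, bounds the expectation of the last term by $CL_{\mathcal L}\lambda^{2T+1}(\varepsilon+\eta)$.

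For every $\Theta$ of width at most $h$, Lemma B.1, (3) and Jensen's inequality give

$$|R_{\rm exp}(\Theta)-R_\infty(\Theta)|\le CL_{\mathcal L}\big(\eta+\sqrt{\log(2h)/\Delta}\big).$$

This proves the first claim.

For the second, choose $\hat\Theta$ with $\hat R(\hat\Theta)\le\inf\hat R+L_{\mathcal L}\varepsilon$. The distinct $\hat{\mathsf M}_i$ have at most $\Gamma A\Delta^{D/2}$ points in total. By Lemma A.2, we may therefore take $\hat\Theta$ of width $h$ with $\log h\le C\lambda$. Now combine the last display with

$$R_\infty(\hat\Theta)\le\inf R_\infty+L_{\mathcal L}\varepsilon+2\sup|\hat R-R_\infty|.\qquad∎$$

### C.2 Proof of Theorem 3.4

**A family of templates.** Let $\chi$ consist of the cube $[0,1]^D$ and $2D$ *anchors* $1,\dots,2D$, each at distance $1$ from all other points. For $x$ in the cube and $l\le D$, set

$$W(x,l)=\frac{1+x_l}3,\qquad W(x,D+l)=\frac{2-x_l}3 .$$

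Extend $W$ symmetrically, and set it to zero on all other pairs.

Given a probability measure $\pi$ on the cube, let $\mu$ be the equal mixture of $\pi$ and the uniform measure on the anchors. The first signal coordinate is $0$ on the cube and $l/(2D)$ at anchor $l$. The other coordinates equal a constant *tag* $\tau\in\{0,1\}^{F-1}$. The resulting RGM $\mathsf M(\pi,\tau)$ has degrees at least $1/6$ and is regular for $A\ge2D+2$.

**Lemma C.1.** *Let $c_0=1/(12D^2)$. For any $1$-Lipschitz functions $\phi_\tau:[0,1]^D\to[-1,1]$, some $\Theta\in\mathrm{Lip}_{1,1}$ satisfies $\Theta(\mathsf M(\pi,\tau))=c_0\int\phi_\tau\,d\pi$ for all $\pi$ and $\tau$.*

*Proof.* Let anchor $l\le D$ send the message $e_l/(2D)\in\mathbb R^D$, and let all other points send $0$. A cube point $x$ then receives the aggregated message $(\mathbf 1+x)/(6D^2)$. Let the update return $\phi_\tau(x)/(6D^2)$ at such a point and $0$ at the anchors.

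Both functions are $1$-Lipschitz on the inputs where they have been specified. Extend them by McShane's theorem and clip their values to $[-1,1]$. Later layers copy the feature. ∎

Let $C_0\ge60$ be a large constant, and let $b$ be the least integer with $k:=b^D\ge C_0mN/\Gamma$. Then $1/b\ge c(\Gamma/mN)^{1/D}$. Divide the cube into $k$ congruent cubic cells with centers $x_1,\dots,x_k$, and fix $0<r\le1/(4b)$. For $\beta\in[-1,1]^k$, put

$$\pi_\beta=\frac1k\sum_{a=1}^k\Big(\frac{1+\beta_a}2\delta_{x_a+re_1}+\frac{1-\beta_a}2\delta_{x_a-re_1}\Big),\qquad |\beta|_1=\frac1k\sum_a|\beta_a|.$$

The $2k$ sites are $2r$-separated, so any values in $[-r,r]$ on them extend to a $1$-Lipschitz function. A *paired task* uses $\Gamma/2$ tags, a vector $\beta^\tau$ for each, and the equally likely templates $\mathsf M(\pi_{y\beta^\tau},\tau)$ with labels $y=\pm1$. We have three facts.

- **(F1)** A paired task has margin $c_0r\min_\tau|\beta^\tau|_1$.
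- **(F2)** $\operatorname{dist}(\mathsf M(\pi_\beta,\tau),\mathsf M(\pi_{\beta'},\tau))\ge c_0r|\beta-\beta'|_1$.
- **(F3)** $\mathsf M(\pi_{\beta'},\tau)$ is an $(r|\beta-\beta'|_1/2)$-deformation of $\mathsf M(\pi_\beta,\tau)$.

The first two follow from Lemma C.1. For the third, move mass only within cells. A node moves with probability $|\beta-\beta'|_1/4$, which changes its kernel values by at most $2r/3$ and leaves its signal unchanged.

Below we draw the task at random. A lower bound on the average then holds for some fixed task.

**Part (i)(a).** Use $\Gamma$ equally likely tags with one fixed $\pi$ and independent uniform labels. Constant functions in Lemma C.1 give margin $c_0$. With probability at least $2/3$, no labeled graph has the tag of the test graph. In that case every prediction is wrong with probability $1/2$.

**Part (ii) and the first claim of (iii).** Take a paired task whose entries $\beta_a^\tau$ are independent uniform signs. Call $(\tau,a)$ *seen* if a training graph with tag $\tau$ has a node in cell $a$. Let $\beta'$ be obtained from $\beta$ by flipping all unseen signs. Given the template indices and latent points of the training graphs, the unseen signs are uniform. Replacing $\beta$ by $\beta'$ therefore preserves its joint law with these data and the training set.

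For (iii), take $r=1/(4b)$. For the tag of a given training graph, each cell is seen with probability at most $N/(2k)+mN/(\Gamma k)\le1/2$. Let $\mathsf M_i'$ be the template of that graph with $\beta'$ in place of $\beta$. By the triangle inequality and (F2),

$$2\,\mathbb E\operatorname{dist}(\hat{\mathsf M}_i,\mathsf M_i)\ge\mathbb E\operatorname{dist}(\mathsf M_i,\mathsf M_i')\ge c_0r .$$

For (ii), take $r=\gamma/c_0$, so that the margin is $\gamma$ by (F1). Draw an independent uniform tag $\tau$. Sample $G^+$ from $\mathsf M(\pi_{\beta^\tau},\tau)$ and $G^-$ from $\mathsf M(\pi_{-\beta'^\tau},\tau)$. By the symmetry above and the inequality $\mathcal L_\gamma(o,1)+\mathcal L_\gamma(o,-1)\ge1$,

$$2\,\mathbb ER_{\rm exp}(\hat\Theta)=\mathbb E\big[\mathcal L_\gamma(\hat\Theta(G^+),1)+\mathcal L_\gamma(\hat\Theta(G^-),-1)\big]\ge1-\frac{\mathbb E|\hat\Theta(G^+)-\hat\Theta(G^-)|}\gamma .$$

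The two models differ only in seen cells, whose expected fraction is at most $1/C_0$. Couple the graphs as in Appendix A. By (F3), (3) and the first claim of Lemma B.1, the last numerator is at most $C(r/C_0+\Delta^{-1/2})$. This is at most $\gamma/3$ when $C_0$ and $\gamma\sqrt\Delta$ are large enough, which proves (ii).

**Part (i)(b).** We need a distribution with vanishing signed moments.

**Lemma C.2.** *Let $q\ge2$ be an integer, $0<\vartheta'\le1$ and $\alpha_0=\vartheta'/(9q)$. There is a random pair $(\alpha,\sigma)\in[\alpha_0,1]\times\{\pm1\}$ with*

$$\mathbb E[\sigma\alpha^{2j}]=0\quad(1\le j\le q),\qquad \mathbb E[\alpha\mathbf 1_{\sigma=-1}]\le\vartheta'\alpha_0 .$$

*Proof.* Let $P$ be a polynomial of degree less than $q$ with $|P|\le1$ on $[q^{-2},1]$. Chebyshev's extremal inequality gives $|P(\alpha_0^2)|\le\big(\frac{q+1}{q-1}\big)^q\le9$. By the Hahn–Banach and Riesz theorems, there is a signed measure $\xi$ on $[1/q,1]$, of total variation at most $9$, such that $P(\alpha_0^2)=\int P(a^2)\,d\xi(a)$ for all polynomials of degree less than $q$.

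The signed measure $\xi'=\delta_{\alpha_0}-(\alpha_0/a)^2\xi(da)$ annihilates $a^2,\dots,a^{2q}$ and has total variation at least $1$. Draw $\alpha$ from the normalization of $|\xi'|$, and let $\sigma$ be the sign of $\xi'$ at $\alpha$. Then $\mathbb E[\alpha\mathbf 1_{\sigma=-1}]\le\int\alpha_0^2a^{-1}\,d|\xi|(a)\le9q\alpha_0^2$. ∎

Take $q=\lceil\log(20k)\rceil\le C\ell$, $\vartheta'=c_0\vartheta/20$ and $r=\gamma/(c_0\alpha_0)$. The hypothesis of (b) ensures $r\le1/(4b)$. Independently for each tag and cell, draw $(\alpha,\sigma)$, let $\beta=\pm\alpha$ with a uniform sign, and put $\tilde\beta=\sigma\beta$. By (F1), the paired task has margin $\gamma$.

Leave the training graphs undeformed, and sample a test graph with tag $\tau$ and label $y$ from $\mathsf M(\pi_{y\tilde\beta^\tau},\tau)$. By (F3) and Markov's inequality, this is a $\vartheta\gamma$-deformation except with probability $1/20$. For the exceptional tags we use no deformation. This changes the error probability by at most $1/20$, so we analyze the unmodified experiment.

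Condition on the test tag, on the template indices of the training graphs, and on the cell or anchor of every node. This information is independent of $y$ and of all $(\beta,\sigma)$. Consider one tag and cell, with training nodes $v$ from graphs with labels $y_v$, and with test nodes $w$. The probability that they choose the sites $s_v,s_w\in\{\pm1\}$ is

$$\mathbb E\prod_v\frac{1+s_vy_v\beta}2\prod_w\frac{1+s_wy\sigma\beta}2 .$$

After expansion, every term that depends on $y$ contains a factor $\mathbb E[\sigma\beta^j]$, where $j\ge1$ is at most the number of nodes in the cell. This factor vanishes for odd $j$ by symmetry, and for even $j\le2q$ by Lemma C.2. Different cells are independent. Hence, if no cell of the test tag has more than $2q$ nodes, all observations are independent of $y$.

The expected number of graphs with the test tag is $1+2m/\Gamma\le3m/\Gamma$. With probability at least $19/20$, they therefore have at most $60mN/\Gamma\le k$ nodes. In that case, some cell has more than $2q$ nodes with probability at most $k/(2q+1)!\le k4^{-q}\le1/20$. The error probability is thus at least $\frac12\cdot\frac9{10}-\frac1{20}>\frac13$.

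**Part (i)(c) and the second claim of (iii).** We use two equally likely templates with the same tag.

For weighted edges, use the measures $\pi_{\pm\beta}$ with a single cell, $r=1/4$ and $\beta=1/(3\sqrt N)$. The margin is $c_0\beta/4$. The Kullback–Leibler divergence per node is at most $2\beta^2$. By Pinsker's inequality, the two laws of the test graph are within total variation $1/3$. Even a learner that knows the templates errs with probability at least $1/3$.

For binary edges, let $q=\lceil\log_2(10mN)\rceil$ and $\delta=1/(2\sqrt\Delta)$. Let $J$ be binomial with parameters $q$ and $1/2$. Let $\nu_+$ and $\nu_-$ be the laws of $J/q$ conditioned on $J$ being even and odd. Their moments of order less than $q$ agree, because $q$-th finite differences annihilate polynomials of lower degree.

Let $\pi_\pm$ be the images of $\nu_\pm$ under $t\mapsto(\frac12+\delta t,\frac12,\dots,\frac12)$. Their supports are $\delta/q$ apart. Lemma C.1 gives margin $c_0\delta/(2q)\ge c\,\ell^{-1}\Delta^{-1/2}$, and the distance between the two templates is at least twice this margin.

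Condition on which nodes are anchors and on their identities. The adjacency rows of the cube nodes are then independent and determine the graph. Relative to $t=0$, the likelihood ratio of a row with parameter $t$ is $\prod_j(1+t\kappa_jZ_j)$. Here the $Z_j$ are the standardized edge indicators, which are independent, and $\kappa_j^2\le\rho\delta^2$.

Products of distinct $Z_j$ are orthonormal. The two mixtures of likelihood ratios therefore have squared $L^2$ distance at most

$$\sum_{i\ge q}\frac{(\sum_j\kappa_j^2)^i}{i!}\le\sum_{i\ge q}\frac{(\Delta\delta^2)^i}{i!}\le2\cdot4^{-q}.$$

So the two laws of a row are within total variation $2^{-q}$, and the two laws of $m$ independent graphs are within $mN2^{-q}\le1/10$. For the test graph, this proves (i)(c). For a training set drawn entirely from one of the two templates, it shows that the expected estimation errors under the two alternatives sum to at least $9/10$ of the distance between the templates. This proves the second claim of (iii). ∎

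## D Background

The probabilistic facts below can be found in [BLM13].

**Hoeffding's inequality.** An average of $N$ independent variables, each with range of length $b$, exceeds its mean by more than $t$ with probability at most $e^{-2Nt^2/b^2}$.

**Bernstein's inequality.** Let $Y$ be a sum of independent centered variables bounded by $b$, with total variance at most $v$. Then $\mathbb P(|Y|>t)\le2\exp\big(-t^2/(2v+2bt/3)\big)$. For $M$ such sums and $H=\log(2M)$, the expected largest absolute value is at most $\sqrt{2vH}+bH/3$.

**Maxima.** By Jensen's inequality, any finitely many random variables satisfy

$$\mathbb E\max_iY_i\le\log\sum_i\mathbb Ee^{Y_i}.\tag{10}$$

**Efron–Stein inequality.** If a function of $n$ independent variables changes by at most $1$ when one variable changes, its variance is at most $n$.

**Nets.** For $0<s\le1$, the unit ball of a $k$-dimensional normed space contains an $s$-net with at most $(3/s)^k$ points.

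**McShane's theorem.** An $L$-Lipschitz map from a subset of a metric space to $(\mathbb R^k,\|\cdot\|_\infty)$ has an $L$-Lipschitz extension to the whole space.

**Chebyshev's extremal inequality.** A real polynomial of degree at most $q$ that is bounded by $1$ on $[-1,1]$ has absolute value at most $(|x|+\sqrt{x^2-1})^q$ at every $x$ with $|x|\ge1$.
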